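# GAMMA MINIMAX SUFFICIENCY UNDER CONTAMINATION

Claude

*Autonomous unpublished manuscript*

When two distributions are $\epsilon$-contaminated, a censored likelihood ratio retains everything needed for $\Gamma$-minimax decisions. It is shown that no such reduction exists for three or more distributions with disjoint contamination classes. A statistic which preserves the $\Gamma$-minimax risk for every prior and loss must then be sufficient for the uncontaminated model. If the likelihood ratios are continuous, these risks determine both the model and $\epsilon$. For a family with no isolated members, either the data are worthless or the risks determine the model and $\epsilon$. For finite models, bounds are given for the level at which censoring first becomes harmless.

*Key Words:* $\epsilon$-contamination, censored likelihood ratio, sufficiency, equivalence of experiments.

## 1. INTRODUCTION

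Berger (1978) considered finite decision problems in which each of $k$ distributions is replaced by its class of $\epsilon$-contaminations, these classes being disjoint. He showed that, under mild conditions, the ordinary Bayes rule is exactly $\Gamma$-minimax for small $\epsilon$. How small $\epsilon$ must be depends on the prior and the loss.

Suppose instead that $\epsilon$ is fixed and the prior and loss vary. Which features of the likelihood has the contamination made useless? For $k=2$ the answer comes from Huber (1965). Values of the likelihood ratio beyond two fixed censoring points never need to be distinguished. One would expect some censored likelihood vector to play the same part when $k\ge3$.

Earlier work does not appear to address this question. For $\epsilon=0$, the Bayes risks determine a model up to equivalence, and only sufficient statistics preserve them (Blackwell (1951, 1953); see also de Heide (2026)). For $\epsilon>0$, Ritov (1985) described the minimax solution of a single problem. Huber and Strassen (1973) extended Huber's least favorable pairs to capacities. Buja (1984) introduced worst-case sufficiency, a generalization of Le Cam's approximate sufficiency. He also characterized when one model is least favorable for all problems at once, a criterion extended by Hable (2007). Buja (1985) proved an existence result for contaminated classification problems. Fauß, Zoubir and Poor (2021) survey the difficulties met when $k\ge3$. However, the absence of a common least favorable model does not by itself exclude a common reduction of the data.

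The main result, Theorem 3.1, excludes every such reduction. If $k\ge3$ and the classes are disjoint, only sufficient statistics preserve all $\Gamma$-minimax risks. Section 3 also gives conditions under which the risks identify the uncontaminated model and $\epsilon$.

The method, developed in Section 2, uses Berger's exact robustness as a tool. A decision with large stakes fixes the location of the least favorable contamination. A second decision with small stakes is then attached, and it depends on likelihood ratios which that contamination leaves untouched. Section 4 bounds the level at which censoring becomes possible once the classes overlap. Section 5 compares the results with the case $k=2$.

## 2. NOTATION AND STABLE PROBLEMS

A model $\mathcal E=(F_1,\dots,F_k)$ consists of probability measures on a measurable space $\mathcal X$. Their densities with respect to $\mu$ form the vector $f$. Inequalities between vectors are coordinatewise, $e_i$ is the $i$th unit vector, $\|p\|$ is the Euclidean norm, and $|p|=\sum p_i$ for $p\ge0$. Except in the examples, $\mu=\sum F_i$ and $|f|=1$. Two models are *equivalent* if $f$ has the same distribution under $\mu$ in both.

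Let $0\le\epsilon<1$ and $t=\epsilon/(1-\epsilon)$. The class $\mathcal F_{i\epsilon}$ consists of all $(1-\epsilon)F_i+\epsilon H$, where $H$ is a probability measure. As in Berger (1978), the observation is contaminated as a whole. To allow overlapping classes, the parameter is taken to be the pair $(i,G)$ with $G\in\mathcal F_{i\epsilon}$.

A *problem* consists of a prior $\pi$ for $i$, a finite action space and a loss $L(i,a)$. The set $\Gamma_\epsilon$ contains all priors for $(i,G)$ with marginal $\pi$. Rules may be randomized. The $\Gamma_\epsilon$-minimax risk is

$$
\inf_\delta\sum_i\pi_i\Big[(1-\epsilon)\int L(i,\delta(x))\,dF_i(x)+\epsilon\sup_xL(i,\delta(x))\Big].\tag{2.1}
$$

**Definition 2.1.** A statistic $T$ is **$\Gamma_\epsilon$-sufficient** if, in every problem, (2.1) is unchanged when $\delta$ is required to be a function of $T$. Two pairs $(\mathcal E,\epsilon)$ and $(\mathcal E',\epsilon')$ are **$\Gamma$-equivalent** if they give the same value of (2.1) in every problem.

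Primes will mark quantities belonging to a second pair. Suppose $\mathcal E'$ is the restriction of $\mathcal E$ to the $\sigma$-field of $T$, and $\epsilon'=\epsilon$. Then $\Gamma$-equivalence means that $T$ is $\Gamma_\epsilon$-sufficient. In this case $f'=E_\mu(f\mid T)$, and $T$ is sufficient exactly when $f'=f$ a.e. (Halmos and Savage (1949)). Since $\int\|f-f'\|^2d\mu=\int\|f\|^2d\mu-\int\|f'\|^2d\mu$, this happens exactly when $\mathcal E'$ and $\mathcal E$ are equivalent.

For a set $S$ of indices let

$$
C(S)=\int\max_{j\in S}f_j\,d\mu ,\qquad C=C(\{1,\dots,k\}).
$$

A distribution lies in $\mathcal F_{j\epsilon}$ exactly when it is at least $(1-\epsilon)F_j$. So the classes indexed by $S$ have no common member exactly when $C(S)>1+t$. In particular, the classes are pairwise disjoint exactly when

$$
\epsilon<\epsilon_{00}=\min_{i\ne j}\{1-1/C(\{i,j\})\}.
$$

If $C\le1+t$, all the classes contain some $G$. Any rule is then no better than its average under $G$, so a constant statistic is $\Gamma_\epsilon$-sufficient.

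A problem will be represented by the polytope $K$ spanned by the vectors $(-\pi_iL(i,a))_{i\le k}$. A rule becomes a measurable map $y:\mathcal X\to K$. Then (2.1) equals $-V(K)$, where

$$
V(K)=\sup_yW(y),\qquad W(y)=(1-\epsilon)\int\langle y,f\rangle\,d\mu+\epsilon\sum_i\inf_xy_i(x).
$$

Every polytope is a translate of one arising in this way, and translation by $u$ adds $\sum u_i$ to $V$. Thus $\Gamma$-equivalence means that $V'=V$ on all polytopes. Define

$$
h_K(p)=\max_{u\in K}\langle u,p\rangle,\qquad \phi(K)=\sum_i\min_{u\in K}u_i,\qquad \Lambda(K)=(1-\epsilon)\int h_K(f)\,d\mu+\epsilon\phi(K).
$$

A rule is Bayes for $K$ if $\langle y,f\rangle=h_K(f)$ a.e. With $J$ ranging over polytopes,

$$
V(K)=\max_{J\subset K}\Lambda(J).\tag{2.2}
$$

To see this, note that a Bayes rule for $J$ has $W\ge\Lambda(J)$. Conversely, let $l$ be the vector of infima of a rule $y$, and let $J_l=\{u\in K:u\ge l\}$. Then

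$$
W(y)\le(1-\epsilon)\int h_{J_l}(f)\,d\mu+\epsilon\sum l_i\le\Lambda(J_l).
$$

The middle expression is upper semicontinuous on the compact set of $l$ for which $J_l\neq\emptyset$ and $l_i\ge\min_Ku_i$ for all $i$. So the maximum is attained.

No novelty is claimed for (2.2). Restricted Bayes solutions go back to Hodges and Lehmann (1952). See Ritov (1985) for gross errors, and Dworczak and Smolin (2026) for a related model of unreliable advice.

**Definition 2.2.** $K$ is **stable** if every $J$ attaining the maximum in (2.2) has $\phi(J)=\phi(K)$.

If $K$ is stable, the preceding inequalities show that $V(K)=\Lambda(K)$ and that the $\Gamma_\epsilon$-minimax rules are exactly the Bayes rules. The first lemma is a form of Berger's least favorable construction, with the contaminations allowed to overlap.

**Lemma 2.1.** Let $K\subset\mathbb R^k_+$. Suppose there is an integrable $g\ge f$ such that $h_K(g)=h_K(f)$ and $\int(g_i-f_i)\,d\mu>t$ for every $i$. Then $\phi(K)=0$ and $K$ is stable.

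**Proof.** Let $t_1>t$ be the smallest of the $k$ integrals. For $J\subset K$ put $l_i=\min_Ju_i\ge0$. If $u\in J$, then

$$
\langle u,f\rangle=\langle u,g\rangle-\langle u,g-f\rangle\le h_K(f)-\langle l,g-f\rangle .
$$

Hence $\int h_J(f)\,d\mu\le\int h_K(f)\,d\mu-t_1\phi(J)$. Taking $J=K$ gives $\phi(K)=0$. In general it follows that $\Lambda(J)\le\Lambda(K)-(1-\epsilon)(t_1-t)\phi(J)$. ||

The next lemma requires no separation assumption on the second model.

**Lemma 2.2.** Let $K$ be stable for $(\mathcal E,\epsilon)$. If $V'(K)=V(K)$ and $V'(J)\le V(J)$ for all $J\subset K$, then $\Lambda'(K)=\Lambda(K)$.

**Proof.** Choose $J\subset K$ with $\Lambda'(J)=V'(K)$. Then $V(J)\ge V'(J)\ge\Lambda'(J)=V(K)$. So some $J_1\subset J$ attains the maximum in (2.2), and stability gives

$$
\phi(K)\le\phi(J)\le\phi(J_1)=\phi(K).
$$

Therefore $\Lambda'(J)\le\Lambda'(K)\le V'(K)$. The two ends are equal, so $\Lambda'(K)=V(K)=\Lambda(K)$. ||

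The problems with two levels of stakes can now be constructed. Let $C(S)>1+t$, so that $S$ has at least two elements. Choose positive weights $c_j$, $j\in S$, for which $M(p)=\max_{j\in S}c_jp_j$ satisfies

$$
\int\big(M(f)/c_j-f_j\big)\,d\mu>t,\qquad j\in S.\tag{2.3}
$$

All weights close enough to one have this property. Fix $i\in S$ and put

$$
S_i=S\setminus\{i\},\qquad D_i=\{p\ge0:c_ip_i=M(p)\}.
$$

Let $\tilde p$ be $p$ with each coordinate $j\in S_i$ raised to $M(p)/c_j$. Let $\bar p$ be $p$ with those coordinates deleted.

**Theorem 2.1.** Let $(\mathcal E',\epsilon')$ be $\Gamma$-equivalent to $(\mathcal E,\epsilon)$. Then

$$
(1-\epsilon)\int\psi(f)\,d\mu=(1-\epsilon')\int\psi(f')\,d\mu'\tag{2.4}
$$

holds for $\psi=M$. Furthermore, there is a $\sigma>0$ such that (2.4) holds for $\psi=1_{D_i}h_P$ whenever $P\subset\mathbb R^k_+$ is a polytope for which the set

$$
Z=\{x:f\in D_i,\ h_P(\tilde f)\ne h_P(f)\}
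$$

has $F_i(Z)<\sigma$.

**Proof.** Write $M$ for $M(f(x))$, and take

$$
\sigma=\min_{j\in S}\frac{c_j}{c_i}\Big[\int(M/c_j-f_j)\,d\mu-t\Big].
$$

For $\eta\ge0$ let $K_\eta$ be the convex hull of $c_ie_i+\eta P$ and the points $c_je_j$, $j\in S_i$. For $p\ge0$,

$$
h_{K_\eta}(p)=\max\{M(p),\ c_ip_i+\eta h_P(p)\}.\tag{2.5}
$$

It will be shown that $K_\eta$ is stable for all small $\eta\geq 0$.

The sets $B_n=\{x:M-c_if_i\ge1/n\}$ increase to $\{f\notin D_i\}$, which has positive measure by (2.3). On $B_n$ define

$$
g_i=(M-1/n)/c_i,\qquad g_j=M/c_j\quad(j\in S_i),\qquad g_m=f_m+n\quad(m\notin S).
$$

On $\{f\in D_i\}\setminus Z$ let $g=\tilde f$. Elsewhere let $g=f$. Then $g\ge f$ and $M(g)=M(f)$.

As $n\to\infty$, the integral of $g_i-f_i$ tends to $\int(M/c_i-f_i)\,d\mu>t$. For $m\notin S$, the integral of $g_m-f_m$ tends to infinity. For $j\in S_i$, the integral of $g_j-f_j$ tends to

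$$
\int_{Z^c}(M/c_j-f_j)\,d\mu\ge\int(M/c_j-f_j)\,d\mu-\frac{c_i}{c_j}F_i(Z)>t .
$$

Fix $n$ so that all $k$ integrals exceed $t$.

Since $g$ is bounded, $\eta h_P(g)\le1/n$ for small $\eta$. On $B_n$, (2.5) then gives $h_{K_\eta}(g)=M=h_{K_\eta}(f)$. Off $B_n$ the two values are again equal, because there $g_i=f_i$ and $h_P(g)=h_P(f)$.

By Lemma 2.1, $K_\eta$ is stable and $\phi(K_\eta)=0$. By Lemma 2.2, (2.4) holds for $\psi=h_{K_\eta}$. The case $\eta=0$ is the first assertion. The quotient $(h_{K_\eta}-M)/\eta$ lies between $0$ and $h_P$ and tends to $1_{D_i}h_P$ as $\eta\downarrow0$. Dominated convergence gives the second assertion. ||

**Corollary 2.1.** Under the same hypothesis, (2.4) holds for $\psi(p)=1_{D_i}(p)\chi(\bar p)$ whenever $\chi$ is Borel, positively homogeneous and bounded on the unit simplex.

**Proof.** If the vectors of $P$ vanish in the coordinates $S_i$, then $Z$ is empty. The differences $h_P-h_Q$ of such support functions form a vector space containing all linear functions of $\bar p$. This space is a lattice, since

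$$
\max(h_P-h_Q,0)=h_{\mathrm{conv}(P\cup Q)}-h_Q .
$$

By the Stone–Weierstrass theorem it is dense in the continuous functions on the simplex. So the image of the measure $(1-\epsilon)1_{D_i}(f)|\bar f|\,d\mu$ under $\bar f/|\bar f|$ equals its primed counterpart. ||

## 3. $\Gamma$-SUFFICIENCY AND $\Gamma$-EQUIVALENCE

When $k=2$, the vector $\bar p$ has one coordinate and Corollary 2.1 says little. One further distribution changes this.

**Theorem 3.1.** Let $k\ge3$ and $\epsilon<\epsilon_{00}$. A statistic is $\Gamma_\epsilon$-sufficient if and only if it is sufficient for $F_1,\dots,F_k$.

**Remark 3.1.** The distributions may be discrete, may have different supports and may be linearly dependent. The bound $\epsilon_{00}$ cannot be improved for any $k$ (Example 4.1).

**Proof.** Let $f'=E_\mu(f\mid T)$. If $T$ is sufficient, then $\Lambda'=\Lambda$, and $V'=V$ by (2.2).

Suppose $T$ is $\Gamma_\epsilon$-sufficient. Fix $i\ne j$ and use $S=\{i,j\}$ with unit weights. Let $B=\{f_i\ge f_j\}$ and $B'=\{f_i'\ge f_j'\}$. Equation (2.4) for $\psi=M$ gives

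$$
\int(f_i-f_j)_+\,d\mu=\int_{B'}(f_i'-f_j')\,d\mu=\int_{B'}(f_i-f_j)\,d\mu .
$$

Hence $B'\subset B$ up to a null set.

Here $\bar f$ is $f$ without its $j$th coordinate. It is nonzero on $B$, and $\bar f'$ is nonzero on $B'$. Corollary 2.1, applied to the Euclidean norm, gives the first equality in

$$
\int_B\|\bar f\|\,d\mu=\int_{B'}\|\bar f'\|\,d\mu=\int_{B'}\Big\langle\bar f,\frac{\bar f'}{\|\bar f'\|}\Big\rangle d\mu\le\int_{B'}\|\bar f\|\,d\mu\le\int_B\|\bar f\|\,d\mu .
$$

Equality holds throughout. So $B=B'$ a.e., and $\bar f$ is a positive multiple of $\bar f'$ a.e. on $B$.

Discard the null sets arising from all pairs $(i,j)$. At a remaining point choose $i$ to maximize $f_i$, and choose two other indices $j$ and $m$. The vectors $f$ and $f'$ are proportional when coordinate $j$ is deleted, and also when coordinate $m$ is deleted. Both factors equal $f_i/f_i'$. Thus $f$ and $f'$ are proportional, and $|f|=|f'|=1$ gives $f=f'$. ||

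**Remark 3.2.** It is enough that $T$ preserve the risk in problems with at most three actions. The inequality $V'\le V$ in Lemma 2.2 is automatic for a statistic. The Euclidean norm is a multiple of the average of $|\langle a,\bar p\rangle|$ over unit vectors $a$. Each of these functions is $h_P-h_Q$ for a segment $P$ and a point $Q$ in the nonnegative orthant. The corresponding polytopes $K_\eta$ have at most three vertices.

In the next theorem the second model is arbitrary. It need not be obtained from the first.

**Theorem 3.2.** Suppose $C(S)>1+t$ for a proper subset $S$ of $\{1,\dots,k\}$. Let $(\mathcal E',\epsilon')$ be $\Gamma$-equivalent to $(\mathcal E,\epsilon)$.

(i) Then $\epsilon'=\epsilon$, and the submodels $(F_m)_{m\notin S}$ and $(F_m')_{m\notin S}$ are equivalent.

(ii) Suppose also that $S$ omits only the index $m$, and that $f_m/f_i$ has a continuous distribution under $F_i$ for each $i\in S$. Then $\mathcal E'$ and $\mathcal E$ are equivalent.

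**Proof.** Choose the weights in (2.3) so that the sets $\{c_if_i=c_jf_j>0\}$, $i\ne j$, are null in both models. This excludes only countably many values of each ratio $c_i/c_j$. Put

$$
D_i^+=D_i\cap\{p_i>0\},\qquad D^0=\{M=0\}=D_i\cap\{p_i=0\}.
$$

In both models, $D^0$ and the $D_i^+$ form a partition up to null sets. Let $\psi$ be a continuous, positively homogeneous function of the coordinates outside $S$. Corollary 2.1 applies to $\psi$ on each part, and summing gives (2.4). Taking $\psi$ to be one coordinate gives $\epsilon'=\epsilon$. The rest of (i) follows.

For (ii), Corollary 2.1 already shows that the distributions of $f$ and $f'$ agree on $D^0$. Fix $i\in S$. On $D_i^+$ use the coordinates

$$
z=p_m/p_i,\qquad w=(p_j/p_i)_{j\in S_i}\in Q=\prod_{j\in S_i}[0,c_i/c_j].
$$

Let $\nu$ be the distribution of $(w,z)$ under $F_i$ restricted to $\{f\in D_i^+\}$, and define $\nu'$ likewise. It remains to prove $\nu=\nu'$.

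Let $\ell(w)=\max_r(\langle a_r,w\rangle+s_r)$ be a finite maximum with all $a_r\ge0$, and suppose $\ell\ge0$ on $Q$. Put $\hat\ell(p)=\max_r(\sum_{j\in S_i}a_{rj}p_j+s_rp_i)$. For $b>0$ and real $\zeta$, the function

$$
h(p)=\max\{b\hat\ell(p),\ |p_m-\zeta p_i|\}+N(p_i+p_m)
$$

is the support function of a polytope in $\mathbb R_+^k$ when $N$ is large.

If $f\in D_i^+$ and $|z-\zeta|>b\max_Q\ell$, then $h(\tilde f)=h(f)$. A continuous distribution function is uniformly continuous. So, for small $b$, the condition $F_i(Z)<\sigma$ holds for every $\zeta$. Apply Theorem 2.1 to $h$, and use Corollary 2.1 to subtract $|p_m-\zeta p_i|+N(p_i+p_m)$. This yields

$$
\int\big(b\ell(w)-|z-\zeta|\big)_+\,d(\nu-\nu')=0\qquad\text{for all }\zeta .
$$

Multiply by $b^{-2}\chi(\zeta)$, where $\chi$ is bounded and continuous. Integrate over $\zeta$ and let $b\downarrow0$. Since $\int(b\ell-|z-\zeta|)_+\,d\zeta=b^2\ell^2$, dominated convergence gives

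$$
\int\ell(w)^2\chi(z)\,d(\nu-\nu')=0 .
$$

For $a\ge0$, the function $\exp(\langle a,w\rangle/2)$ is a uniform limit on $Q$ of such functions $\ell$, formed from its tangent planes and zero. So $\ell^2$ may be replaced by $\exp\langle a,w\rangle$. These exponentials span a dense subalgebra of the continuous functions on $Q$. Hence $\nu=\nu'$. ||

For the usual parametric families, the continuity assumption can be dropped and the exact range of $\epsilon$ can be found. Let $\mathcal E=(F_\theta)_{\theta\in\Theta}$. Read Definition 2.1 with priors of finite support, and let $C\le\infty$ be the supremum of $C(S)$ over finite $S\subset\Theta$.

**Theorem 3.3.** Suppose the set $\{F_\theta\}$ has no isolated point in total variation.

(i) If $\epsilon\ge1-1/C$, a constant statistic is $\Gamma_\epsilon$-sufficient.

(ii) If $\epsilon<1-1/C$, then $(\mathcal E',\epsilon')$ is $\Gamma$-equivalent to $(\mathcal E,\epsilon)$ if and only if $\epsilon'=\epsilon$ and all corresponding finite submodels are equivalent. If $\mathcal E$ is also dominated, every $\Gamma_\epsilon$-sufficient statistic is sufficient.

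**Proof.** Part (i) was noted in Section 2. The "if" in (ii) follows from (2.2).

For the converse, let $I\subset\Theta$ be finite and nonempty, and choose $S$ with $C(S)>1+t$. Replacing members of $S$ changes $C(S)$ by at most the sum of the $L_1$ distances moved. Since no member is isolated, $S$ can be taken disjoint from $I$. Now apply Theorem 3.2(i) to the model indexed by $S\cup I$.

In particular, a $\Gamma_\epsilon$-sufficient statistic is sufficient for every pair. For a dominated family this implies sufficiency (Halmos and Savage (1949)). ||

For the normal location family $C=\infty$, so (ii) applies at every $\epsilon<1$. For the binomial family, $C=\sum_x\binom nx(x/n)^x(1-x/n)^{n-x}$.

**Example 3.1.** The second decision need not have very small stakes. As in Berger's examples, let $F_1,F_2,F_3$ be normal with means $-1,0,1$ and unit variance. Let $\epsilon=.2$, so that $t=.25$. Choose any $b\ge1/2$ and put $s=e^{1/2-b}$. Take the uniform prior and

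$$
(L(i,a_j))=\begin{pmatrix}0&3&3\\1&0&1\\3+s&s&0\end{pmatrix}.
$$

After translation and scaling, $K$ has vertices $(3,0,0)$, $(0,1,3)$ and $(0,0,3+s)$. Let

$$
q=(3f_1-f_2-4f_3)_+,\qquad g=\big(\max(f_1,f_3),\ f_2+q/5,\ f_3+q/5\big).
$$

Where $q>0$, $g_1=f_1$ and $g_2+4g_3=3f_1$. Elsewhere only $g_1$ differs from $f_1$, and $3g_1\le h_K(f)$. So $h_K(g)=h_K(f)$. Also $\int(g_1-f_1)\,d\mu>.68$, and integrating over $x<0$ gives

$$
\int q/5\;d\mu\ge\big(3\Phi(1)-\tfrac12-4\Phi(-1)\big)/5>.27 .
$$

By Lemma 2.1, every $\Gamma_{.2}$-minimax rule is Bayes. It takes $a_2$ a.e. on $(0,b)$ and $a_3$ a.e. on $(b,\infty)$, however large $b$ is.

**Example 3.2.** Continuity cannot be dropped from Theorem 3.2(ii), even when $\epsilon<\epsilon_{00}$. Let $\eta=1/300$ and $r=1-\eta$. Let $\mu$ put mass $1/(1+r)$ on each of six points, with

$$
f(x_{ab})=q_{ab}\,(1,\ a\alpha,\ r+b\alpha),\qquad a,b\in\{0,1\},
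$$

$$
f(x_2)=(r,\ 1-\alpha/2,\ 0),\qquad f(x_3)=(0,\ r,\ 1-\alpha/2).
$$

In $\mathcal E$ let $q_{ab}=3/8$ if $a=b$ and $1/8$ otherwise. In $\mathcal E'$ interchange these two values. For small $\alpha>0$ the models are not equivalent. Take $t=(1-\alpha)/(1+r)$. In both models $C(\{i,j\})-1\ge(1-\alpha/2)/(1+r)$, so $\epsilon<\epsilon_{00}$. It will be shown that they are $\Gamma$-equivalent when $\alpha$ is small.

Fix either model and any $K$. The game is finite, so it has a saddle point $(y,H)$. Let $g_i$ be the density of $F_i+tH_i$. Let $J$ be the convex hull of the values of $y$, and translate so that its coordinate minima are zero. The saddle point conditions give

$$
g\ge f,\qquad y_i(g_i-f_i)=0,\qquad \sum_xg_i(x)=3-\eta-\alpha,\qquad \langle y,f\rangle=h_J(f)=h_J(g).\tag{3.1}
$$

In particular $V(K)=\Lambda(J)$.

The claim is that, for small $\alpha$ and all $K$, either $y_2$ or $y_3$ vanishes at all four points $x_{ab}$. If so, $h_J(1,a\alpha,r+b\alpha)$ is free of $a$ or free of $b$. The two arrays $q$ have the same margins, so $\Lambda(J)$ is the same in both models. By (2.2), each model's value is then at least the other's.

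Suppose the claim fails along a sequence $\alpha\to0$. Scale so that $\max_J|u|=1$, and pass to a limit. Then (3.1) holds with $\alpha=0$, and among the $x_{ab}$ there are points $x',x''$ with

$$
g_2(x')=0,\qquad g_3(x'')=rf_1(x'').\tag{3.2}
$$

Put $v^1=y(x_{00})$, $v^2=y(x_2)$ and $v^3=y(x_3)$. Let $(s_1,s_2,s_3)=(v^1_3,v^2_1,v^3_2)$ and $d_j=1-v^j_j-s_j\ge0$. Write $s=\sum s_j$ and $d=\sum d_j$. For $u\in J$,

$$
\sum_x\big[h_J(g(x))-\langle u,g(x)\rangle\big]=3-d-\eta s-(3-\eta)|u|,
$$

and each term on the left is nonnegative. Taking $|u|=1$ gives $d\le\eta(1-s)$, so $s\le1$. Taking $u=v^j$ bounds each term by $3\eta(1-s)$. Let

$$
Y=\begin{pmatrix}1-s_1&0&s_1\\ s_2&1-s_2&0\\0&s_3&1-s_3\end{pmatrix}.
$$

Since $0\le g_i\le3$, the inner products of $g(x)$ with $v^j$ and with row $j$ of $Y$ differ by at most $3d_j$. So every coordinate of $Y(g-h_J(g)\mathbf 1)$ is at most $6\eta(1-s)$ in absolute value. The cofactors of $Y$ are at most one in absolute value, and

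$$
\det Y=\prod(1-s_j)+\prod s_j\ge1-s .
$$

If $\det Y>0$, it follows that $|g_1-g_2|\le36\eta<1/8$. This contradicts (3.2), since $g_1(x')\ge1/8$.

If $\det Y=0$, then one $s_j$ equals one and the others vanish. Two rows of $Y$ are then distinct unit vectors, so some two coordinates of $g$ agree at every point. But $g_2(x')<\min(g_1(x'),g_3(x'))$ and $g_3(x'')<g_1(x'')$. This proves the claim.

## 4. BOUNDS FOR THE CENSORING LEVEL

Return to a finite model whose members are not all equal. Let $\epsilon^c$ be the infimum of the levels at which some statistic is $\Gamma_\epsilon$-sufficient without being sufficient. Let $t^c=\epsilon^c/(1-\epsilon^c)$.

This level is a threshold. Write $v_t=V/(1-\epsilon)$. Since $\phi$ increases as a polytope shrinks, (2.2) gives

$$
v_{t_2}(K)=\max_{J\subset K}\big[v_{t_1}(J)+(t_2-t_1)\phi(J)\big],\qquad t_1<t_2 .
$$

So a statistic which is $\Gamma_\epsilon$-sufficient at one level remains so at all higher levels.

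**Theorem 4.1.** If $k\ge3$, then $\epsilon_{00}\le\epsilon^c\le1-1/C$. If, in addition, each $f_j/f_i$ with $j\ne i$ has a continuous distribution under $F_i$, then

$$
\frac{k-2}{k-1}(C-1)\ \le\ \max_mC(\{m\}^c)-1\ \le\ t^c\ \le\ C-1 .\tag{4.1}
$$

**Proof.** The upper bounds hold because a constant is $\Gamma_\epsilon$-sufficient when $t\ge C-1$. Theorem 3.1 gives $\epsilon_{00}\le\epsilon^c$. Theorem 3.2(ii) gives the middle inequality in (4.1).

Let $f_{(1)}\ge f_{(2)}$ be the two largest coordinates of $f$. Then $f_{(2)}\ge(|f|-f_{(1)})/(k-1)$, and so

$$
\sum_m\big[C-C(\{m\}^c)\big]=\int(f_{(1)}-f_{(2)})\,d\mu\le C-\frac{k-C}{k-1}=\frac{k(C-1)}{k-1}.
$$

Some term of the sum is therefore at most $(C-1)/(k-1)$. ||

For large $k$, (4.1) leaves room for censoring only when the data are nearly worthless. The next theorem shows that censoring can occur in this range. Thus the dichotomy of Theorem 3.3 does not extend to all finite models.

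**Theorem 4.2.** Let $0<\rho<1$, and put

$$
R_i=\{x:\rho f_i\le f_j<f_i\text{ for all }j\ne i\},\qquad U_i=\{x:f_j\le\rho f_i\text{ for all }j\ne i\}.
$$

Suppose that

$$
d=\min_i\int_{R_i}\big(f_i-\max_{j\ne i}f_j\big)\,d\mu>0 .
$$

Let $T$ collapse each $U_i$ to a point and retain $x$ elsewhere. Then $T$ is $\Gamma_\epsilon$-sufficient whenever

$$
t>C-1-\frac{d^2}{(k-1)(C+d)} .\tag{4.2}
$$

**Proof.** Put $\kappa=C-1-t$. It may be assumed that $\kappa>0$. Given $K$, let $J$ attain the maximum in (2.2). If $J$ is a point, a constant rule is optimal. Otherwise translate and scale so that the coordinate minima of $J$ are zero and $\max_J|u|=1$. Let $y(x)$ be a vertex of $J$ maximizing $\langle u,f(x)\rangle$, chosen measurably. This rule is optimal.

Write $f^*=\max_jf_j$. Comparison with the best constant rule gives $\int\langle y,f\rangle\,d\mu\ge1+t$. Hence the nonnegative function $f^*-\langle y,f\rangle$ has integral at most $\kappa$. On $R_j$ this function is at least $(1-y_j)(f_j-\max_{m\ne j}f_m)$. Therefore

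$$
\beta_j=\max_{u\in J}u_j\ge1-\kappa/d .
$$

Let $u^j\in J$ attain this maximum. On $\{y_j=0\}$ replace $y$ by $(1-s)y+su^j$. Since $y$ has finitely many values, for small $s>0$ this raises the $j$th infimum to at least $s\beta_j$. The other infima remain nonnegative. Optimality of $y$ gives

$$
t\beta_j\le\int_{y_j=0}\langle y-u^j,f\rangle\,d\mu\le\int_{y_j=0}(f^*-f_j)\,d\mu+1-\beta_j .
$$

Since $\int(f^*-f_j)\,d\mu=t+\kappa$, it follows from (4.2) that

$$
\int_{y_j>0}(f^*-f_j)\,d\mu\le\kappa+(1+t)(1-\beta_j)\le\kappa(1+C/d)<\frac d{k-1}.
$$

By the definition of $d$, the sets $\{y_j>0\}$ with $j\ne i$ cannot cover $R_i$. So $y(x_i)=\lambda_ie_i$ for some $x_i\in R_i$ and some $\lambda_i\ge0$. For $x\in U_i$ and $u\in J$,

$$
\frac{\langle u,f(x)\rangle}{f_i(x)}\le\frac{\langle u,f(x_i)\rangle}{f_i(x_i)}\le\lambda_i .
$$

Redefine $y$ to be $\lambda_ie_i$ on each $U_i$. The new rule is a function of $T$. It is Bayes for $J$, and hence optimal. ||

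**Example 4.1.** Let $k\ge 3$ and $\mathcal X=\{1,\dots,k\}$, and let $F_i$ be uniform on the points other than $i$. Then $C(S)=k/(k-1)$ for every $S$ with at least two elements. So

$$
\epsilon_{00}=\epsilon^c=1-1/C=1/k .
$$

Below this level no two observations may be merged. At this level all of them may be.

**Example 4.2.** For the three normal distributions of Example 3.1, $\epsilon_{00}\approx.277$, $C(\{1,3\})=2\Phi(1)$ and $C=4\Phi(\tfrac12)-1$. Theorem 4.1 gives $.405<\epsilon^c<.434$. Censoring therefore remains impossible well after the classes begin to overlap. Theorem 4.2 applies with any $\rho<e^{-1}$, and $U_1$ and $U_3$ are half lines. So $\epsilon^c$ is strictly less than $1-1/C$.

**Remark 4.1.** The exact value of $\epsilon^c$ for a general finite model is not determined here. All the results concern exact preservation of risk, and the cost of censoring only a remote tail may be small.

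## 5. HYPOTHESIS TESTING

Let $k=2$ and $0<\epsilon<\epsilon_{00}$. Huber (1965) chose constants $0<c'<1<c''$ for which

$$
q_1=(1-\epsilon)\max(f_1,f_2/c''),\qquad q_2=(1-\epsilon)\max(f_2,c'f_1)
$$

are densities of distributions $Q_i\in\mathcal F_{i\epsilon}$. The statistic $T=q_2/q_1$ is $f_2/f_1$ censored to $[c',c'']$.

Given $K$, let $y$ maximize $u_1+Tu_2$ over $K$ as a function of $T$. Then $y_1$ is nonincreasing in $T$ and $y_2$ is nondecreasing. The contaminating part of $Q_1$ lies on $\{T=c''\}$, where $y_1$ is least. That of $Q_2$ lies on $\{T=c'\}$, where $y_2$ is least. Hence $W(y)=\int h_K(q)\,d\mu$, and no rule does better against $(Q_1,Q_2)$.

Two known consequences follow. First, $T$ is $\Gamma_\epsilon$-sufficient. So $\epsilon^c=0$ whenever the likelihood ratio is continuous, which agrees with the factor $k-2$ in (4.1). Second, $(\mathcal E,\epsilon)$ is $\Gamma$-equivalent to $((Q_1,Q_2),0)$. So the risks cannot reveal that any contamination is present.

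Both consequences fail for every model with $k\ge3$ and $0<\epsilon<\epsilon_{00}$. By Theorem 3.2(i), the $\Gamma$-minimax risks are not the Bayes risks of any uncontaminated model. This is compatible with the existence result of Buja (1985), which concerns classification problems only. By Theorem 3.1, even the collection of all pairwise censored ratios loses something, unless it happens to be sufficient. In Example 3.1 these three ratios are constant for $x\ge3/4$, a set of probability about $.6$ under $F_3$. Yet each interior point of that set is a cutoff of the $\Gamma$-minimax rule for some loss.

## BIBLIOGRAPHY

Berger, R. L. (1978). Gamma minimax robustness of Bayes rules. FSU Statistics Report M463, Florida State University.

Blackwell, D. (1951). Comparison of experiments. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 93–102.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

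Buja, A. (1984). Simultaneously least favorable experiments, part I: upper standard functionals and sufficiency. *Z. Wahrsch. Verw. Gebiete* 65, 367–384.

Buja, A. (1985). Simultaneously least favorable experiments, part II: standard loss functions and their applications. *Z. Wahrsch. Verw. Gebiete* 69, 387–420.

de Heide, R. (2026). Statistical reduction before the target is known: two boundary results. arXiv:2609.05286.

Dworczak, P. and Smolin, A. (2026). Robust trust. arXiv:2602.09490.

Fauß, M., Zoubir, A. M. and Poor, H. V. (2021). Minimax robust detection: classic results and recent advances. arXiv:2105.09836.

Hable, R. (2007). Data-based decisions under imprecise probability and least favorable models. *Proc. Fifth International Symposium on Imprecise Probability: Theories and Applications*, Prague.

Halmos, P. R. and Savage, L. J. (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Statist.* 20, 225–241.

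Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1, 251–263.

Ritov, Y. (1985). Robust Bayes decision procedures: gross error in the data distribution. *Ann. Statist.* 13, 626–637.
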